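\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ppte}[theo]{Property}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Block adjustment coefficients and ruin probabilities]{Block adjustment coefficients and the order of ruin probabilities for associated risk processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The adjustment coefficient $w^d$ of a stationary risk process is the limit of the coefficients $w_r$ of blocks of $r$ years. It is also the limit of $-u^{-1}\log\P(R_u)$, where $R_u$ is ruin with reserve $u$. We compare the two speeds of convergence when the limiting cumulant function is finite around $w^d$ and changes sign there. For associated losses, $\P(R_u)$ has the exact order $e^{-w^du}$ if and only if $w_r-w^d=O(1/r)$, and the two limits also share every slower polynomial speed. An averaged comparison holds under a weaker decoupling condition. No mixing is assumed, and geometric mixing cannot replace these dependence assumptions.
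\end{abstract}
\maketitle

Let $Y_n$ be the total loss of an insurer after $n$ years, and let $R_u$ be the event that some $Y_n$ exceeds the reserve $u$. Cossette, Marceau and Maume-Deschamps \cite{CMM} estimate the adjustment coefficient $w^d$ of dependent losses through the positive root $w_r$ of $\E(e^{tY_r})=1$. Their method rests on two limits:
$$w_r\longrightarrow w^d\quad(r\to\infty),\qquad -\frac{\log\P(R_u)}{u}\longrightarrow w^d\quad(u\to\infty).$$
In their work, $w_r-w^d$ is the bias of an estimator. We ask whether this bias says something about ruin itself. \emph{Are the two limits reached at the same speed?}

The general theorems of Glynn and Whitt \cite{GW} and of M\"uller and Pflug \cite{MP} give the second limit, which only says that the prefactor $e^{w^du}\P(R_u)$ is $e^{o(u)}$. Finer results use the structure of a model: see \cite{AA,LNT} for Markov additive processes, \cite{Ge} for linear models and \cite{De} for Gaussian ones. Ganesh \cite{Ga} computes the bias of block estimators for autoregressive and Markov sources. Grey \cite{Gr} builds a Wald martingale for stationary increments, assuming among other things that $\E(e^{w^dY_n})$ converges.

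The closest work is that of Botvich and Duffield \cite{BD}, from which comes the idea that $\E(e^{w^dY_n})$ governs the second order term. They prove this, under regularity conditions, on the logarithmic scale and as the number of superposed independent sources tends to infinity. In that limit a union over dates may be replaced by its most likely term. For a single process, this replacement leaves undetermined a factor between $1$ and a multiple of $u$, which is too much to decide whether the prefactor stays away from zero.

We answer the question for stationary associated losses, when the limiting cumulant function is finite around $w^d$ and changes sign there. In particular,
$$\P(R_u)\asymp e^{-w^du}\quad\Longleftrightarrow\quad w_r-w^d=O(1/r).$$
We know of no earlier necessary and sufficient condition for this order of magnitude in a general class of dependent processes. The main step is a converse to the union bound: $\E(\max_{n\le q}e^{w^dY_n})$ is at least a constant times $\sum_{n\le q}\E(e^{w^dY_n})$. We do not prove that the prefactor converges, and for intermediate speeds such as $(\log r)/r$ we determine it only on average.

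Here is the plan.
\begin{itemize}
\item Section \ref{setting} fixes the assumptions and relates $w_r-w^d$ to $\E(e^{w^dY_r})$.
\item Section \ref{lim} has the main results: the averaged comparison (Theorem \ref{mean}) and the comparison of speeds for associated losses (Theorem \ref{speed}).
\item Section \ref{ex} treats unbounded Bernoulli shifts and linear processes. It ends with two geometrically mixing processes which have the same $w_r$ but ruin probabilities of different orders.
\end{itemize}

\section{Setting}\label{setting}
Throughout, $(X_i)_{i\ge1}$ is a stationary sequence of real random variables. We put $Y_0=0$ and
$$Y_n=\sum_{i=1}^nX_i,\qquad M_n=\max_{0\le j\le n}Y_j,\qquad M=\sup_{n\geq0} Y_n ,$$
so that $R_u=\{M>u\}$ for $u\ge0$. We write $\E(Z;A)$ for $\E(Z\Id_A)$, and $f\asymp g$ if each of $f,g$ is at most a constant times the other. Constants may depend on the law of the process.

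\subsection{Dependence conditions}
A function of several variables is called nondecreasing if it is so in each variable.

\begin{defi}[\cite{EPW}]
The sequence is \emph{associated} if $\E(fg)\ge\E(f)\E(g)$ for all $n$ and all nonnegative nondecreasing measurable functions $f,g$ of $X_1,\dots,X_n$.
\end{defi}

Nondecreasing functions of independent variables are associated \cite{EPW}. Our first theorem needs less.

\begin{defi}
The sequence satisfies the \emph{insertion condition} (I) if there are numbers $\gamma_k=o(k)$ such that, for all $0\le j<j+k\le n$,
$$\E(fg)\ge e^{-\gamma_k}\E(f)\E(g)$$
whenever $g$ is a function of $X_{j+1},\dots,X_{j+k}$, $f$ is a function of the other $X_i$ with $i\le n$, and both are nonnegative, nondecreasing and measurable.
\end{defi}

This is a one-sided, monotone form of Pfister's asymptotic decoupling \cite{Pf}. Associated sequences satisfy (I) with $\gamma_k=0$. One-site functions of a stationary finite-state Gibbs measure with an absolutely summable, translation invariant interaction also satisfy (I), whatever the sign of the interaction. Indeed, the boundary condition changes the probabilities in a block of length $k$ by a factor $e^{o(k)}$.

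\subsection{Adjustment coefficients}
We work under the following condition, which is of the type used in \cite{CMM,MP}.
\begin{itemize}
\item[(H)] For $t$ in some interval $[0,t_0)$, all the $c_n(t)=\frac1n\log\E(e^{tY_n})$ are finite and converge to a finite limit $c(t)$. The function $c$ takes both a negative and a positive value on $(0,t_0)$.
\end{itemize}
Since $c$ is convex and $c(0)=0$, it has a unique positive zero $w^d$, \emph{written $w$ from now on}. It is negative on $(0,w)$, and its one-sided derivatives at $w$ are positive and finite. The letters $a,b$ always denote numbers such that
\begin{equation}\label{ab}
0<a<c'(w-)\le c'(w+)<b .
\end{equation}
We shall compare
$$z_n=\E(e^{wY_n})\qquad\text{and}\qquad\varphi(u)=e^{wu}\,\P(R_u).$$
Note that $z_n=e^{o(n)}$, because $c(w)=0$.

\begin{ppte}\label{basic}
Assume (H) and fix $a,b$. There are $C,\kappa>0$ such that, for all $n\ge1$,
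\begin{align}
\E\big(e^{w\min(Y_n,an)}\big)&\le Ce^{-\kappa n},\label{low}\\
\E(e^{wY_n};Y_n>u)&\le Ce^{-\kappa u}\qquad\text{if }u\ge bn.\label{high}
\end{align}
For large $r$, the equation $\E(e^{tY_r})=1$ has a unique positive root $w_r$. Moreover $w_r\to w$ and
\begin{equation}\label{bias}
-\log z_r=\theta_r\,r\,(w_r-w)\qquad\text{with }a\le\theta_r\le b .
\end{equation}
\end{ppte}

\begin{proof}
Choose $0<s<w<t<t_0$ with $c(s)<-a(w-s)$ and $0<c(t)<b(t-w)$. The left side of \eqref{low} is at most $e^{(w-s)an+nc_n(s)}$, and that of \eqref{high} is at most $e^{-(t-w)u+nc_n(t)}$. Both bounds follow.

The convex function $c_r$ vanishes at $0$. For large $r$ it is negative at $s$ and positive at $t$, so its only positive zero lies in $(s,t)$. Since $s$ and $t$ may be taken close to $w$, we get $w_r\to w$, as in \cite[Corollary 2.1]{CMM}. If $w_r=w$, both sides of \eqref{bias} vanish. Otherwise $\theta_r$ is the slope of $c_r$ between $w$ and $w_r$. It lies between the slopes on $[s,w]$ and on $[w,t]$, whose limits belong to $(a,b)$.
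\end{proof}

If $c$ is differentiable at $w$, we may thus take $\theta_r\to c'(w)$.

\section{Limit results}\label{lim}
\subsection{Mean behavior of the ruin probability}

\begin{theo}\label{mean}
Assume (H) and (I), and fix $a,b$ as in \eqref{ab}. There are constants $K$ and $n_0$ such that
\begin{equation}\label{reverse}
\frac1K\sum_{n=0}^qz_n\le\E(e^{wM_q})\le\sum_{n=0}^qz_n\qquad\text{for all }q\ge0,
\end{equation}
and such that, for all integers $n_0\le p\le q$ and all reals $n_0\le U\le V$,
\begin{align}
\sum_{n=p}^qz_n&\le K\int_{ap}^{bq}\varphi(u)\,du,\label{win1}\\
\int_U^V\varphi(u)\,du&\le K\sum_{U/b\le n\le V/a}z_n .\label{win2}
\end{align}
\end{theo}

The sum $\sum_ne^{wY_n}$ is much larger than its largest term only if the path spends a long time near its maximum. To measure this, put
$$D_n=M_n-Y_n,\qquad N_n=\#\{0\le j\le n:\ Y_j\ge Y_n-1\}.$$
A path with large $N_n$ offers many places where a steep rise can be inserted. The weight $e^{wY_n}$ nearly repays the cost of the rise, and the new path nearly determines where it was inserted. Hence such paths cannot carry much weight. This way of counting is familiar from Kesten's pattern theorem \cite{Ke}. The difficulty here is to carry it out with nondecreasing functions only.

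\begin{lem}\label{insert}
Assume (H) and (I). There are finite constants $B_d=e^{o(d)}$ such that, for all integers $n,d\ge0$,
$$\E(e^{wY_n}N_n;\,D_n\le d)\le B_d\,z_n .$$
\end{lem}

\begin{proof}
Take $k_0\ge1$ such that the right side of \eqref{low} is at most $z_n/2$ for $n\ge k_0$. Let $k=k_0+\lceil(d+2)/a\rceil$. Then
\begin{equation}\label{rise}
\E(e^{wY_k};Y_k\ge d+2)\ge z_k/2 .
\end{equation}
Call an index $0\le j\le n-k$ a \emph{slot} if $Y_j\ge Y_n-1$ and $Y_{j+k}-Y_j\le1$. Let $S$ be the number of slots.

Suppose that $D_n\le d$. Start from an index counted by $N_n$, and move forward by steps of length $k$ until the current index is a slot or exceeds $n-k$. Each step raises $Y$ by more than $1$, and all values met lie in $[Y_n-1,Y_n+d]$. So there are at most $d$ steps, and each final index comes from at most $d+1$ starting indices. Therefore
\begin{equation}\label{slots}
N_n\le(d+1)(S+k)\qquad\text{on }\{D_n\le d\}.
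\end{equation}

For $0\le j\le n-k$, define
\begin{align*}
f_j&=e^{wY_j}\,\Id_{\{D_j\le d+1\}}\;e^{w\min(0,\,Y_n-Y_{j+k})}\,\Id_{\{Y_n-Y_{j+k}\ge-d\}},\\
g_j&=e^{w(Y_{j+k}-Y_j)}\,\Id_{\{Y_{j+k}-Y_j\ge d+2\}}.
\end{align*}
Since $-D_j=\min_{0\le i\le j}(Y_j-Y_i)$, the variable $f_j$ is a nondecreasing function of the $X_i$ with $i\le j$ or $j+k<i\le n$. The variable $g_j$ is a nondecreasing function of $X_{j+1},\dots,X_{j+k}$. By (I), stationarity and \eqref{rise},
\begin{equation}\label{fg}
\E(f_j)\le\frac{2e^{\gamma_k}}{z_k}\,\E(f_jg_j).
\end{equation}

If $D_n\le d$ and $j$ is a slot, then $D_j\le M_n-Y_n+1\le d+1$ and $Y_n-Y_{j+k}\ge-d$. Also
$$Y_j+\min(0,Y_n-Y_{j+k})=\min\big(Y_j,\;Y_n-(Y_{j+k}-Y_j)\big)\ge Y_n-1 .$$
It follows that
\begin{equation}\label{flow}
\sum_jf_j\ge e^{-w}e^{wY_n}S\,\Id_{\{D_n\le d\}}.
\end{equation}

Now take an arbitrary path. If $f_jg_j\ne0$, then
$$M_j+1\le Y_{j+k}\le Y_n+d\qquad\text{and}\qquad f_jg_j=e^{w\min(Y_{j+k},Y_n)}.$$
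If two such indices $j<j'$ are congruent modulo $k$, then $Y_{j'+k}\ge M_{j'}+1\ge Y_{j+k}+1$. Within one residue class, the values $Y_{j+k}$, in decreasing order, are thus at most $Y_n+d$, $Y_n+d-1$, and so on. With $\omega=(1-e^{-w})^{-1}$, this gives
\begin{equation}\label{fup}
\sum_jf_jg_j\le k(d+\omega)\,e^{wY_n}.
\end{equation}
By \eqref{slots}--\eqref{fup}, the lemma holds with
$$B_d=(d+1)\,k\,\Big(1+\frac{2e^{w+\gamma_k}(d+\omega)}{z_k}\Big).$$
This is $e^{o(d)}$ because $k\asymp d+1$, $\gamma_k=o(k)$ and $z_k=e^{o(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mean}]
For $L>0$, let $A_n=\{N_n\le Le^{wD_n/2}\}$. Splitting according to the events $\{d-1\le D_n<d\}$ and using Lemma \ref{insert}, we get
$$\E(e^{wY_n};A_n^c)\le\frac{z_n}L\sum_{d\ge1}B_d\,e^{-w(d-1)/2}.$$
The series converges, so we can fix $L$ such that
\begin{equation}\label{good}
\E(e^{wY_n};A_n)\ge\tfrac34z_n\qquad\text{for all }n.
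\end{equation}

Fix a path and an integer $i\ge0$. Consider the indices $n\le q$ for which $A_n$ occurs and $i\le M_q-Y_n<i+1$. If $n^*$ is the last of them, they are all counted by $N_{n^*}$, and $D_{n^*}<i+1$. So there are at most $Le^{w(i+1)/2}$ of them. Summing over $i$,
\begin{equation}\label{path}
\sum_{n=0}^qe^{wY_n}\Id_{A_n}\le\sum_{i\ge0}Le^{w(i+1)/2}e^{w(M_q-i)}=K_1e^{wM_q},
\end{equation}
where $K_1$ is a constant. With \eqref{good}, this proves the lower bound in \eqref{reverse}. The upper bound holds because a maximum of positive terms is at most their sum.

We turn to \eqref{win1}. By \eqref{low} with a slightly larger $a$, we have $\E(e^{wY_n};Y_n\le an+1)\le z_n/4$ for large $n$. For large $p$, \eqref{good} and \eqref{path} then give
$$\frac12\sum_{n=p}^qz_n\le\sum_{n=p}^q\E\big(e^{wY_n};A_n\cap\{Y_n>ap+1\}\big)\le K_1\,\E(e^{wM_q};M_q>ap+1).$$
By \eqref{high}, for large $q$,
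$$\E(e^{wM_q};M_q>bq)\le\sum_{n=1}^q\E(e^{wY_n};Y_n>bq)\le Cqe^{-\kappa bq}\le\frac{z_q}{4K_1}.$$
On the event $\{ap+1<M_q\le bq\}$,
$$e^{wM_q}\le e^w\int_{M_q-1}^{M_q}e^{wu}\,du\le e^w\int_{ap}^{bq}e^{wu}\Id_{R_u}\,du .$$
The last three displays give \eqref{win1} with the constant $4K_1e^w$.

Finally, $\P(R_u)\le\sum_n\P(Y_n>u)$. We bound the terms with $n<u/b$ by \eqref{high}, and those with $n>u/a$ by \eqref{low}. For some $C',\kappa'>0$, this yields
\begin{equation}\label{union}
\varphi(u)\le\sum_{u/b\le n\le u/a}e^{wu}\P(Y_n>u)+C'e^{-\kappa'u}.
\end{equation}
Integrate over $[U,V]$ and use $\int_\R e^{wu}\P(Y_n>u)\,du=z_n/w$. For large $U$, the integral of the last term is at most $z_{\lceil U/b\rceil}$, which is one of the terms of the sum in \eqref{win2}. This proves \eqref{win2}.
\end{proof}

A bias of order $(\log r)/r$ therefore corresponds, on average, to a polynomial prefactor.

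\begin{coro}\label{poly}
Assume (H) and (I). Then $\E(e^{wM})<\infty$ if and only if $\sum_nz_n<\infty$. If moreover $c$ is differentiable at $w$ and $r(w_r-w)/\log r\to\nu\in\R$, then
$$\frac1U\int_U^{2U}e^{wu}\,\P(R_u)\,du=U^{-\nu c'(w)+o(1)}\qquad(U\to\infty).$$
\end{coro}

\begin{proof}
The first claim follows from \eqref{reverse}. For the second, \eqref{bias} gives $z_r=r^{-\nu c'(w)+o(1)}$. Choose $a,b$ with $b<2a$. Apply \eqref{win2} with $V=2U$, and \eqref{win1} with $p=\lceil U/a\rceil$ and $q=\lfloor2U/b\rfloor$.
\end{proof}

\subsection{Speed of convergence for associated processes}
For associated losses we obtain statements that hold without averaging over the reserve. Let
$$\rho(u)=-\frac{\log\P(R_u)}u .$$

\begin{theo}\label{speed}
Let $(X_i)$ be stationary and associated, and assume (H).
\begin{enumerate}
\item $\P(R_u)\asymp e^{-wu}$ on $[0,\infty)$ if and only if $w_r-w=O(1/r)$.
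\item For $0<\alpha<1$, $\rho(u)-w=O(u^{-\alpha})$ if and only if $w_r-w=O(r^{-\alpha})$.
\item Suppose that $c$ is differentiable at $w$. Let $\eps$ be a positive function, regularly varying at infinity with index in $(-1,0]$. Then
$$\rho(u)-w\sim\eps\Big(\frac u{c'(w)}\Big)\qquad\text{if and only if}\qquad w_r-w\sim\eps(r).$$
\end{enumerate}
\end{theo}

When the equivalent statements in (3) hold, the biased coefficient $w_r$ with $r=\lceil u/c'(w)\rceil$ is asymptotically a better approximation of $\rho(u)$ than $w^d$ itself.

For the proof, put
$$\delta(n)=-\log z_n,\qquad\sigma(u)=-\log\varphi(u)=u(\rho(u)-w).$$
Association gives $z_{n+k}\ge z_nz_k$. Thus $\delta$ is subadditive, and $\delta(n)/n\ge\lim_k\delta(k)/k=0$. By \eqref{win1}, the nonincreasing function $\P(R_u)$ never vanishes, so $\sigma$ is bounded on bounded sets.

We need a substitute for the subadditivity of $\sigma$, which for independent losses follows from the strong Markov property. The next lemma provides one. It includes the upper bound $\varphi\le1$, whose Markovian counterparts are well known (see \cite{LNT,CPS}). That bound is only a tool here, and we claim no priority for it.

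\begin{lem}\label{sub}
Under the assumptions of Theorem \ref{speed}, $\sigma\ge0$. There is a constant $C$ such that, if $u=v_1+\dots+v_j$ with $v_i\ge0$ and $\Sigma=\sum_i\sigma(v_i)$, then
$$\sigma(u)\le\Sigma+\log(1+\Sigma)+C .$$
\end{lem}

\begin{proof}
Let $F$ be convex, nondecreasing and zero on $(-\infty,0]$. Both $M_{n-1}$ and
$$M_n-M_{n-1}=\Big(\min_{0\le i<n}(Y_n-Y_i)\Big)^+$$
are nondecreasing functions of $X_1,\dots,X_n$. By convexity, so is $\Delta_n=F(M_n)-F(M_{n-1})$. For $v\ge0$, the event $E_n=\{\sup_{i\ge n}(Y_i-Y_n)>v\}$ has probability $\P(R_v)$. Association and monotone convergence give $\E(\Delta_n;E_n)\ge\P(R_v)\E(\Delta_n)$.

If $\Delta_n>0$ and $E_n$ occurs, then $M_n=Y_n<M-v$. Hence $\sum_n\Delta_n\Id_{E_n}\le F(M-v)$, and
\begin{equation}\label{convex}
\E(F(M-v))\ge\P(R_v)\,\E(F(M)).
\end{equation}

First take $F(y)=(e^{ty}-1)^+$ with $0<t<w$. Then $F(y-v)\le e^{-tv}F(y)$ and $0<\E(F(M))\le\sum_n\E(e^{tY_n})<\infty$. So $\P(R_v)\le e^{-tv}$, and letting $t\uparrow w$ gives $\sigma\ge0$.

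Next let $G(x)=\E((M-x)^+)=\int_x^\infty\P(R_y)\,dy$, so that $0<G(0)\le1/w$. With $F(y)=(y-x)^+$ and $x\ge0$, \eqref{convex} reads $G(x+v)\ge\P(R_v)G(x)$. By iteration, for every $h>0$,
$$G(0)\,e^{-\Sigma}\le e^{wu}G(u)\le h\,\varphi(u)+\frac{e^{-wh}}w .$$
The choice $h=\frac1w\big(\Sigma+\log\frac2{wG(0)}\big)$ gives $\varphi(u)\ge G(0)e^{-\Sigma}/(2h)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{speed}]
(1) By \eqref{bias} and Lemma \ref{sub}, we must show that $\sigma$ is bounded if and only if $\delta$ is. We use Schnirelmann's theorem \cite[Chapter 7]{Na}: if $\mathcal A\subset\N$ has positive lower density, there is $J$ such that every positive integer is a sum of at most $J$ elements of $\mathcal A\cup\{1\}$.

Suppose that $\delta$ is bounded. By \eqref{win1}, $\liminf_UU^{-1}\int_0^U\varphi>0$. Since $\varphi(u)\le e^w\varphi(\lfloor u\rfloor)$, the Ces\`aro means of $(\varphi(j))_{j\in\N}$ stay away from $0$. As $\varphi\le1$, it follows that $\sigma$ is bounded on a set of integers of positive lower density. By Schnirelmann's theorem and Lemma \ref{sub}, it is bounded on $\N$. It is then bounded everywhere, because $\varphi(u)\ge e^{-w}\varphi(\lceil u\rceil)$.

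Suppose that $\sigma$ is bounded. By \eqref{win2}, the Ces\`aro means of $(z_n)$ stay away from $0$. As $z_n\le1$, the function $\delta$ is bounded on a set of positive lower density. By Schnirelmann's theorem and subadditivity, it is bounded.

(2) We first record two facts.
\begin{itemize}
\item[(i)] For large $n$, some $u\in[an,bn]$ satisfies $\sigma(u)\le\delta(n)+2\log n$.
\item[(ii)] For large $u$, some integer $n\in[u/b,u/a]$ satisfies $\delta(n)\le\sigma(u)+2\log u$.
\end{itemize}
Fact (i) is \eqref{win1} with $p=q=n$. Fact (ii) follows from \eqref{union}, since $e^{wu}\P(Y_n>u)\le z_n$ and $z_n=e^{o(n)}$.

Fix $\eta\in(1-a/b,1)$ and a large threshold $x_*$. Let $x_0=u$. As long as $x_i\ge x_*$, apply (i) with $n=\lfloor x_i/b\rfloor$. This gives a number $v_i\in[(1-\eta)x_i,x_i]$, and we set $x_{i+1}=x_i-v_i$. After $O(\log u)$ steps, $u$ is written as the sum of the $v_i$ and of a remainder in $[0,x_*)$. Lemma \ref{sub} applies with $\Sigma=O(u)$, and yields
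\begin{equation}\label{g1}
\sigma(u)\le\sum_i\delta(\lfloor x_i/b\rfloor)+O(\log^2u),\qquad x_0=u,\quad x_*\le x_i\le\eta^iu .
\end{equation}
Likewise, for an integer $y\ge x_*$, fact (ii) with $u=ay$ gives an integer in $[(1-\eta)y,y]$ which we subtract from $y$. Starting from $r$ and using the subadditivity of $\delta$, we get
\begin{equation}\label{g2}
\delta(r)\le\sum_i\sigma(ay_i)+O(\log^2r),\qquad y_0=r,\quad x_*\le y_i\le\eta^ir .
\end{equation}
Summing geometric series, $\sigma(u)=O(u^{1-\alpha})$ if and only if $\delta(r)=O(r^{1-\alpha})$. By \eqref{bias}, this is (2).

(3) Let $m=c'(w)$ and $Q(u)=u\,\eps(u/m)$. The function $Q$ is regularly varying with some index $\beta\in(0,1]$, so $\log^2u=o(Q(u))$. By \eqref{bias}, the claim is that $\sigma(u)\sim Q(u)$ if and only if $\delta(n)\sim Q(mn)$. We use two standard facts \cite[Section 1.5]{BGT}. First, $Q(su)/Q(u)\to s^\beta$ locally uniformly in $s>0$. Second, if $x_*$ is large, then $Q(x)\le2(x/u)^{\beta/2}Q(u)$ for $x_*\le x\le u$.

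Suppose that $\delta(n)\sim Q(mn)$. Take $x_*$ so large that also $\delta(\lfloor x/b\rfloor)\le2Q(x)$ for $x\ge x_*$. Fact (ii) and \eqref{g1} give
$$\Big(\frac mb\Big)^\beta\le\liminf_{u\to\infty}\frac{\sigma(u)}{Q(u)}\le\limsup_{u\to\infty}\frac{\sigma(u)}{Q(u)}\le\Big(\frac mb\Big)^\beta+4\sum_{i\ge1}\eta^{i\beta/2}.$$
If instead $\sigma(u)\sim Q(u)$, then $\sigma(ay)\le2Q(my)$ for large $y$. Fact (i) and \eqref{g2} give the same bounds for $\delta(n)/Q(mn)$, with $a/m$ in place of $m/b$. In both cases we conclude by letting $a,b\to m$ and $\eta\to0$.
\end{proof}

\begin{rem}
Time reversal preserves (H), (I), association and the coefficients $w_r$. Both theorems therefore apply as well to the stationary waiting time of a single server queue with increments $X_i$.
\end{rem}

\section{Examples}\label{ex}
\subsection{Unbounded Bernoulli shifts}
Let $X_n=H(\xi_n,\xi_{n-1},\dots)$, where the $\xi_i$ are real and i.i.d. Proposition 2.5 of \cite{CMM} shows that $c$ exists under a uniform continuity condition on $H$, and its authors expect an extension to some unbounded shifts. Here is one, with the precision needed for Theorem \ref{speed}.

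\begin{prop}\label{shift}
Suppose that $|H(x)-H(y)|\le\sum_{j\ge0}\ell_j|x_j-y_j|$, where $A=\sum_j\ell_j$ and $A_1=\sum_jj\ell_j$ are finite. Suppose that $\E(e^{t_0A|\xi_0|})<\infty$. Then, for $0\le t<t_0$, the limit $c(t)$ exists, is finite, and $c_n(t)-c(t)=O(1/n)$.

If moreover $H$ is nondecreasing and $c$ takes both signs on $(0,t_0)$, then $\P(R_u)\asymp e^{-wu}$.
\end{prop}

\begin{proof}
The Lipschitz constants of $Y_n$ in the individual innovations are at most $A$ and sum to at most $nA$. Hence $\E(e^{tY_n})<\infty$.

Let $Z=Y_{n+k}$. Define $Z'$ in the same way, except that in $X_{n+1},\dots,X_{n+k}$ the innovations $\xi_i$ with $i\le n$ are replaced by independent copies $\xi_i'$. Then $\E(e^{tZ'})=\E(e^{tY_n})\E(e^{tY_k})$, and
$$|Z-Z'|\le\sum_{i\le n}\Big(\sum_{j>n-i}\ell_j\Big)|\xi_i-\xi_i'| ,$$
where the coefficients sum to $A_1$.

Consider the probability with density proportional to $e^{tZ}$. Since $Z$ is $A$-Lipschitz in each innovation, the conditional law of one innovation given all the others has density at most $e^{tA|x|}/\E(e^{-tA|\xi_0|})$ with respect to the law of $\xi_0$. So each $|\xi_i|$ and each $|\xi_i'|$ has mean at most
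$$B=\E(|\xi_0|e^{tA|\xi_0|})/\E(e^{-tA|\xi_0|})<\infty$$
under this probability. Jensen's inequality gives $\E(e^{tZ'})/\E(e^{tZ})\ge e^{-2tBA_1}$. The same argument applies with $Z$ and $Z'$ exchanged.

Thus $nc_n(t)$ is additive up to an error $2tBA_1$. By Fekete's lemma, $c(t)$ exists and $n|c_n(t)-c(t)|\le2tBA_1$. The last claim follows from \eqref{bias} and Theorem \ref{speed}.
\end{proof}

The conditions on $H$ hold for $X_n=f(X_{n-1})+\xi_n$ whenever $f$ is a nondecreasing strict contraction. The innovations need not have a density.

\subsection{Linear processes}
For linear processes with nonnegative coefficients, the condition $A_1<\infty$ is also necessary.

\begin{prop}
Let $X_n=\sum_{j\ge0}\ell_j\xi_{n-j}$, with $\ell_j\ge0$ and $\sum_j\ell_j=1$. Suppose that the $\xi_i$ are i.i.d., integrable, and satisfy (H) with adjustment coefficient $w$. Then $(X_n)$ satisfies (H) with the same $w$, and
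$$\P(R_u)\asymp e^{-wu}\quad\Longleftrightarrow\quad\sum_jj\ell_j<\infty .$$
For $0<\alpha<1$, $\rho(u)-w=O(u^{-\alpha})$ if and only if $\sum_{j>n}\ell_j=O(n^{-\alpha})$.
\end{prop}

\begin{proof}
The process is associated. Let $\lambda(t)=\log\E(e^{t\xi_0})$, and let $J,J'$ be independent with law $(\ell_j)$. We have $Y_n=\sum_i\pi_i\xi_i$ with $\pi_i=\P(1\le i+J\le n)$. Hence $nc_n(t)=\sum_i\lambda(t\pi_i)$, while
$$\sum_i\pi_i=n,\qquad\sum_i\pi_i(1-\pi_i)=\E(\min(n,|J-J'|))=o(n).$$
For $t<t_0$, the function $x\mapsto x\lambda(t)-\lambda(tx)$ is Lipschitz on $[0,1]$ and vanishes at both ends. So it is $O(x(1-x))$, which gives $c=\lambda$. For $t=w$ it is also concave and positive on $(0,1)$, hence of order $x(1-x)$. Therefore
$$\delta(n)\asymp\E(\min(n,|J-J'|)).$$
This is bounded if and only if $\E(J)<\infty$. It is $O(n^{1-\alpha})$ if and only if $\P(J>n)=O(n^{-\alpha})$. Apply \eqref{bias} and Theorem \ref{speed}.
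\end{proof}

\subsection{A mixing process and its time reversal}
The estimators of \cite{CMM} are studied under a geometric speed of mixing. Such an assumption cannot replace (I) in Theorem \ref{mean}, or association in Theorem \ref{speed}(1). Under mixing alone, even the laws of all the $Y_n$ do not determine the order of $\P(R_u)$.

\begin{prop}\label{counter}
There is a stationary, geometrically $\beta$-mixing sequence $(X_i)_{i\in\Z}$ with values in $\{-1,0,1\}$ which satisfies (H) with $w=1$, and for which
$$w_r-1=O(1/r)\qquad\text{and}\qquad\varphi(u)\longrightarrow0 .$$
For the reversed sequence $X_i^*=X_{-i}$, each partial sum has the same law as for $X$, but $\inf_{u\ge0}\varphi^*(u)>0$.
\end{prop}

\begin{proof}
We concatenate i.i.d.\ words. The word of type $0$ is the single letter $-1$. The word of type $k\ge1$ consists of $k$ ones followed by $k$ zeros. Type $k\ge1$ has probability $p_k=\epsilon e^{-k}k^{-3/2}$, and $p_0=1-\sum_{k\ge1}p_k$. Let $W$ and $\tau$ be the sum and the length of a word. By continuity we can choose $\epsilon>0$ with $p_0>0$ and $\E(e^W)=1$.

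Let $X$ be the stationary version of the concatenation. The type of the current word and the position in it form an irreducible aperiodic Markov chain whose return times have an exponential moment. This chain is geometrically ergodic, hence geometrically $\beta$-mixing \cite[Section 3]{Br}. By stationarity, $X$ and $X^*$ have partial sums with the same laws.

Let $1\le T_0<T_1<\cdots$ be the dates at which words end, and let $W_0=Y_{T_0}$. For $j\ge1$,
$$\P(W_0=j)=\frac1{\E(\tau)}\sum_{k\ge j}p_k,\qquad\P(W_0^*=j)\ge\frac{jp_j}{\E(\tau)} .$$
In particular $\E(e^{W_0})<\infty$. Write $\E^0$ when a new word starts at date $1$, and $\widetilde\P$ when moreover the law of each word is weighted by $e^W$. Both $\widetilde\P(W\ge j)$ and $\widetilde\P(\tau\ge j)$ are of order $j^{-1/2}$.

\emph{Step 1: $z_n\asymp1$.} For $j\ge1$,
$$\E^0(e^{Y_j};\tau>j)=\sum_{k>j/2}p_ke^{\min(k,j)}\asymp j^{-1/2}\asymp\widetilde\P(\tau>j).$$
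We decompose at the last end of a word before or at $n$, counting date $0$ as such an end. This gives
$$\E^0(e^{Y_n})\asymp\sum_{j=0}^n\widetilde\P(\text{a word ends at }n-j)\,\widetilde\P(\tau>j)=1 .$$
Now condition on $(T_0,W_0)$. Since $Y_n\le W_0$ on $\{T_0>n\}$, $\E(e^{W_0})<\infty$ and $\P(T_0=1)>0$, we obtain $z_n\asymp1$.

\emph{Step 2: condition (H).} For $t\ge1$ we have $p_ne^{tn}/\E(\tau)\le\E(e^{tY_n})\le e^{(t-1)n}z_n$. So $c(t)=t-1$.

Let $0<t<1$. The numbers $v_n=\E^0(e^{tY_n};\text{ a word ends at }n)$ are positive and supermultiplicative, and $\sum_nv_ne^{-xn}=\sum_i(\E(e^{tW-x\tau}))^i$. Hence $\frac1n\log v_n$ tends to
$$x_t=\inf\{x:\ \E(e^{tW-x\tau})<1\}.$$
This is negative, because $\E(e^{tW})<1$ and $\E(e^{tW+(1-t)\tau/2})<\infty$. Restricting to $\{T_0=1\}$ gives $\liminf c_n(t)\ge x_t$.

For the upper bound, take $x_t<x<0$. If $T_i$ is the end of the word containing $n$, then $Y_n\le Y_{T_i}$. Therefore
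$$\E(e^{tY_n-xn})\le\sum_{i\ge0}\E(e^{tY_{T_i}-xT_i})\le\frac{\E(\tau e^{tW-x\tau})}{\E(\tau)\,(1-\E(e^{tW-x\tau}))}<\infty .$$
So $c(t)=x_t<0$, and (H) holds with $w=1$. Step 1 and \eqref{bias} give $w_r-1=O(1/r)$.

\emph{Step 3: ruin.} Let $(S_i)_{i\ge0}$ be the random walk with steps $W$, started at $0$, and let $\overline S=\sup_iS_i$. Partial sums are monotone inside each word. Hence $\P(R_u)=\P(W_0+\overline S>u)$ with independent terms, and similarly for $X^*$.

Put $\chi(y)=e^y\P(\overline S>y)$. For $y\ge0$, a change of measure shows that $\chi(y)$ is the $\widetilde\P$-mean of $e^{-O_y}$, where $O_y$ is the overshoot of $S$ above $y$. Thus $\chi\le1$ on $\R$. Under $\widetilde\P$ the ascending ladder heights have infinite mean, so $O_y\to\infty$ in probability by the renewal theorem. Hence $\chi(y)\to0$, and by dominated convergence
$$\varphi(u)=\E\big(e^{W_0}\chi(u-W_0)\big)\longrightarrow0 .$$

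Under $\P$ the walk has negative drift, so it is transient. For $y\in\Z$ this gives
$$g(y):=\sum_i\widetilde\P(S_i=y)=e^y\sum_i\P(S_i=y)\le C_1e^y\,\P(\overline S\ge y).$$
Under $\widetilde\P$ the walk tends to $+\infty$, so it crosses every integer level $u\ge0$. Hence
\begin{align*}
1\le\sum_{j\ge1}g(u+1-j)\,\widetilde\P(W\ge j)&\le C_2\,e^u\sum_{j\ge1}e^{-j}j^{-1/2}\,\P(\overline S\ge u+1-j)\\
&\le C_3\,e^u\sum_{j\ge1}\P(W_0^*=j)\,\P(\overline S\ge u+1-j).
\end{align*}
The last expression is at most $C_3\varphi^*(u)$. For real $u$ we use $\varphi^*(u)\ge e^{-1}\varphi^*(\lceil u\rceil)$.
\end{proof}

\begin{rem}
In this example each long climb is followed by a flat stretch of the same length. The sum $\sum_nz_n$ counts the climb once for every date of that stretch, while ruin counts it only once. Lemma \ref{insert} shows that (I) rules this out.
\end{rem}

\end{document}
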